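# Linear Sketches of Hereditary Graph Properties: A Dichotomy and a Hierarchy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear sketch of polylogarithmic size can sample a non-empty induced subgraph of fixed order, however rare such subgraphs are. We ask which other families of patterns can be detected at this cost. Equivalently, which hereditary graph properties can be decided from a small linear sketch? Throughout, inputs are simple graphs on $n$ vertices, and we do not charge for randomness or decoding.

We show that every hereditary property either has a linear sketch of $\operatorname{polylog} n$ bits or requires $n^{\Omega(1)}$ bits, and we characterize the two cases. A non-trivial property is in the first case exactly when its graphs have boundedly many twin classes and it is preserved by certain integer congruences of the class matrices. The polynomial lower bound cannot be given a fixed exponent. For every $k\ge1$ we construct a finite family of induced subgraphs whose detection requires, and admits, linear sketches of $\tilde\Theta(n^{1/k})$ bits.

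**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** linear sketches, induced subgraphs, hereditary properties, lower bounds

## 1. INTRODUCTION

A linear sketch stores a few random linear measurements of a graph in place of the graph itself. Ahn, Guha, and McGregor [1] showed that polylogarithmically many bits suffice to estimate, within a constant additive error, the fraction of non-empty induced subgraphs that match a fixed pattern. Their sketch samples uniformly from the vertex sets of the right size that contain an edge.

The word "non-empty" matters here. The sampler finds such a set even if the graph has one edge, whereas the additive estimate says nothing about a triangle that occurs once. What could replace "non-empty"? A sampler for a family of patterns must at least decide whether some member of the family occurs as an induced subgraph. The properties defined by excluding induced subgraphs are the *hereditary* ones, i.e., those closed under vertex deletion. We determine which of them have small sketches.

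The boundary is delicate. Being one clique plus isolated vertices can be decided in polylogarithmic space, as can being a complete bipartite graph plus isolated vertices. Being at most two cliques plus isolated vertices cannot.

### 1.1 Applications of the Classification

A linear sketch can be maintained under edge insertions and deletions, and sketches computed at different sites can be added. Our upper bounds therefore limit the state needed to monitor a property in dynamic or distributed streams. Our lower bounds apply to every linear sketch that reveals whether a pattern family occurs. This includes samplers and multiplicative estimators of the number of occurrences.

### 1.2 Related Work

Small-space algorithms are known for particular hereditary properties. Examples are bounded vertex cover (Chitnis et al. [6]), bounded rank (Clarkson and Woodruff [8]), and being complete bipartite, which is structural balance of a complete signed graph (Ashvinkumar et al. [2]). Feigenbaum et al. [11] gave a sufficient condition for an $\Omega(n)$ streaming lower bound. Kallaugher, Kapralov, and Price [12] proved sketching lower bounds for subgraph counting.

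The closest classifications concern a single forbidden pattern. Kari et al. [13] classified induced patterns in the simultaneous message model. Shih et al. [17] separated near-linear from near-quadratic streaming space for such patterns. Neither addresses sublinear space, which by Theorem 4.1 is unattainable for a single pattern on three or more vertices. There are also sketching and streaming classifications for constraint satisfaction [3, 7]. We know of no earlier classification covering all hereditary properties, or of an infinite hierarchy of sublinear exponents among them.

We use several established techniques. The upper bound combines geometric subsampling [1], vertex hashing [6], and rank sketches [8]. The lower bound uses the information-theoretic direct sum argument [4], regular Bohr sets [5], dissociated sets [18], and decoupling [9]. The principle that a biased quadratic form is nearly of low rank comes from inverse Littlewood–Offord theory [16]. We prove the versions we need.

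### 1.3 Our Results and Roadmap

Section 2 defines the *diversity* of a graph, which is its number of twin classes. It also defines the *depth* of a hereditary property $P$, a combinatorial invariant with values in $\{1,2,\dots,\infty\}$. Assume $P$ is not the class of all graphs.

1. *Upper bounds:* Suppose $P$ has bounded diversity. It has a sketch of $\operatorname{polylog} n$ bits if its depth is infinite, and of $\tilde O(n^{1/k})$ bits if its depth is $k$. See Section 3.

2. *Lower bounds:* If $P$ has unbounded diversity, every linear sketch needs $\Omega(n)$ bits. If $P$ has finite depth $k$, every linear sketch needs $\Omega(n^{1/(Ck)})$ bits, where $C$ is an absolute constant. With the first result, this characterizes the properties with polylogarithmic sketches. See Section 4.

3. *Hierarchy:* For every $k\ge1$, some property with finitely many forbidden induced subgraphs has sketch size $\tilde\Theta(n^{1/k})$. See Section 5.

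For a general property of bounded diversity and depth $k$, we determine the exponent only up to the factor $C$. The lower bounds concern linear sketches, not arbitrary streaming algorithms. The upper bounds decide membership by exhaustive decoding and do not return a forbidden subgraph.

## 2. PRELIMINARIES

### 2.1 Model Definitions

**DEFINITION 1 (LINEAR SKETCH).** *A sketch of size $S\ge1$ is a random choice of an abelian group $\Gamma$ with $|\Gamma|\le2^S$, coefficients $c_{uv}=c_{vu}\in\Gamma$, and a decoder. On a graph with adjacency matrix $A$, the decoder receives $\sum_{u<v}A_{uv}c_{uv}$. The sketch decides $P$ if it is correct with probability at least $2/3$ on each simple graph on $[n]$. The least such size is $\operatorname{sk}_P(n)$.*

A list of $s$ integer measurements with polynomially bounded coefficients is a sketch of size $O(s\log n)$. Implicit constants may depend on $P$, and tildes hide polylogarithmic factors.

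### 2.2 Graph Definitions and Notation

Vertices $u,v$ are *twins* if they have the same neighbors outside $\{u,v\}$. This is an equivalence relation, and each class is a clique or an independent set. The number of classes is the (neighborhood) *diversity* [14].

If $P$ has diversity at most $d_0$, its minimal forbidden graphs have diversity at most $2d_0+1$. By Dickson's lemma applied to the class sizes, there are finitely many of them.

**DEFINITION 2 (TEMPLATE).** *A template of depth $k$ is a symmetric integer matrix $B$ whose indices, called slots, are divided into consecutive non-empty layers $1,\dots,k+1$. Slots in the last layer are* single *and the others are* large. *All entries are $0$ or $1$, except that $B_{ii}$ is unrestricted for single $i$.*

*A* blow-up *of $B$ has one vertex for each single slot and any positive number for each large slot. Distinct vertices in slots $i,j$ are adjacent when $B_{ij}=1$.*

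An integer matrix $T$ is *layered* if $(T-I)_{ji}\neq0$ only when $j$ is in an earlier layer than $i$. Layered matrices form a group.

**DEFINITION 3 (OBSTRUCTION AND DEPTH).** *Templates $B,B'$ with the same layers are* equivalent *if some layered $T$ satisfies*
$$B'=T^\top BT,\qquad \mathbf 1^\top T=\mathbf 1^\top,\qquad \operatorname{diag}(B)^\top T=\operatorname{diag}(B')^\top. \tag{1}$$
*They form an* obstruction *for $P$ if every blow-up of $B$ is in $P$ but some blow-up of $B'$ is not. The* depth *of $P$ is the least depth of an obstruction, or $\infty$ if there is none.*

Write $\langle x,y\rangle=x^\top By$, $s(x)=\sum_ix_i$, and $\beta(x)=\sum_iB_{ii}x_i$. By (1), each column $x$ of $T$ satisfies
$$s(x)=1,\qquad \langle x,x\rangle=\beta(x). \tag{2}$$
A vertex set with $x_i$ vertices in slot $i$ spans $(\langle x,x\rangle-\beta(x))/2$ edges. Thus (2) describes a signed set that has size one and spans no edges, as a vertex does.

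The row of $T$ at a single slot $i$ is a unit vector. Hence adding the same number to $B_{ii}$ and $B'_{ii}$ preserves (1).

### 2.3 Technical Preliminaries

**THEOREM 2.1 (LOZIN [15]).** *For every $m$, every graph of sufficiently large diversity has disjoint sets $\{a_1,\dots,a_m\}$ and $\{b_1,\dots,b_m\}$, each a clique or an independent set, such that the edges $a_ib_j$ are exactly those with $i=j$, exactly those with $i\ne j$, or exactly those with $i\le j$.*

Let $\operatorname{TV}$ denote total variation distance. For a group-valued random variable $Z$, put $\Delta_Z(\gamma)=\operatorname{TV}(Z,Z+\gamma)$. This function is symmetric and subadditive.

**LEMMA 2.1 (HIDING).** *Let $X_1,\dots,X_N$ be independent and uniform on a finite set $R$. Let $Z$ be a function of them with at most $2^S$ values. For uniform $v\in[N]$,*
$$\mathbb E_v\max_{a,b}\operatorname{TV}\big((Z\mid X_v=a),(Z\mid X_v=b)\big)\le\sqrt{2|R|S/N}.$$
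*If $Z=\sum_u\psi_u(X_u)$, the same bound holds for $\mathbb E_v\max_{a,b}\Delta_Z(\psi_v(a)-\psi_v(b))$.*

PROOF. Independence gives $\sum_vI(X_v;Z)\le S$. By Pinsker's inequality, the maximum at $v$ is at most $\sqrt{2|R|I(X_v;Z)}$. Now apply concavity. In the additive case, the conditional laws are translates of $\sum_{u\ne v}\psi_u(X_u)$, and adding an independent summand cannot increase $\Delta$. □

A family in an abelian group is *dissociated* if its subset sums are distinct. Every member of a finite family is a $\{0,\pm1\}$-combination of any maximal dissociated subfamily. A dissociated family of size $L$ in $\{-M,\dots,M\}^a\times\Gamma$ satisfies
$$2^L\le(2ML+1)^a|\Gamma|. \tag{3}$$

## 3. UPPER BOUNDS

Let $P$ have diversity at most $d_0$. Let $h\ge2$ bound the orders of its minimal forbidden graphs. We may assume that $n$ is large.

### 3.1 Warm-up: Testing Diversity

**LEMMA 3.1.** *There are a constant $D\ge d_0$ and a constant-size sketch that always accepts graphs of diversity at most $d_0$, and rejects graphs of diversity above $D$ with probability at least $0.9$.*

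PROOF. Split the vertices randomly into $V_1,V_2$. Choose uniform matrices $U_1,U_2$ over $\mathbb F_2$ with $d_0+1$ columns, and reject if $U_1^\top A[V_1,V_2]U_2$ is nonsingular. For diversity at most $d_0$, the matrix $A[V_1,V_2]$ has at most $d_0$ distinct rows, so we accept.

Take $D$ from Theorem 2.1 with $m=d_0+2$. Each of its three patterns has rank at least $d_0+1$ over $\mathbb F_2$. With probability $4^{-m}$ the two sides of the pattern fall in $V_1$ and $V_2$, and we then reject with probability at least $1/16$. Repeat a constant number of times. □

### 3.2 The Sketch

See Fig. 1. It uses $t=\lceil\log_2n\rceil$ and a parameter $K$ with $8t^2\le K\le\operatorname{poly}(n)$.

> **Algorithm RECOGNIZE**
>
> 1. Run the test of Lemma 3.1.
> 2. Create $K$ *cells* at each level $i\in[t]$. Each vertex independently joins at most one cell, joining a given cell of level $i$ with probability $p_i=2^{-i}/K$.
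> 3. A *test set* is the intersection of a cell with a residue class modulo one of the first $2Dt^2+1$ primes. The *profile* lists the number of edges inside each test set, and between each two test sets from different cells.
> 4. Store a *fingerprint*: $\tilde O(K)$ uniformly random linear combinations of the profile, modulo a prime between $n^2$ and $2n^2$.
> 5. Accept if Step 1 accepts and some typical graph in $P$ on $[n]$ has the stored fingerprint.

**Figure 1:** The recognition sketch. Only the measurements in Steps 1 and 4 are stored.

Given the cells, a graph is *typical* if the following hold for each twin class $C$ and level $i$ with $|C|p_i\le1$:

- Each cell of level $i$ contains at most $t$ vertices of $C$.
- If $K|C|p_i\ge2t^2$, at least $t$ cells of level $i$ meet $C$.

A fixed graph of diversity at most $D$ is typical with probability $1-o(1)$. Indeed, a cell violates the first condition with probability at most $1/t!$. For the second, the Chernoff bound puts at least $t^2$ vertices of $C$ at level $i$, and the first condition spreads them over $t$ cells.

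**LEMMA 3.2.** *Let $G\in P$ and $G'\notin P$ be typical graphs of diversity at most $D$ with equal profiles. Suppose $G'[F]\notin P$, where $|F|\le h$ and the vertices of $F$ lie in distinct cells. Then $P$ has an obstruction. If $K\ge4t^2n^{1/k}$, it has one of depth less than $k$.*

PROOF. Let $M$ be the adjacency matrix of the twin classes of $G$, with diagonal entry $1$ for cliques of size at least two. Let $x(Z)$ count the vertices of $Z$ in each class. For disjoint $Z,\hat Z$, the edge counts are
$$e(Z,\hat Z)=x(Z)^\top Mx(\hat Z),\qquad 2e(Z)=x(Z)^\top Mx(Z)-\operatorname{diag}(M)^\top x(Z). \tag{4}$$
Define $M',x'$ likewise for $G'$.

Call a cell *bad* if it meets $F$, meets a class of $G$ with fewer than $h$ vertices, or has a test set whose vector $(x(Z),x'(Z))$ is outside the rational span of the vectors of test sets in other cells. These vectors have dimension at most $2D$, so at most $h+Dh+2D$ cells are bad. For a test set in a good cell, expanding one argument in that span and using (4) gives
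$$x(Z)^\top Mx(Z)=x'(Z)^\top M'x'(Z). \tag{5}$$

*Choosing slots.* We proceed in rounds. Initially all classes of both graphs are *undiscovered*. At the start of a round, let $Y$ be the union of the undiscovered classes and $y$ their largest size (zero if there are none).

If $yp_i\le1$, a cell of level $i$ contains at most $2Dt$ vertices of $Y$. Any vertex $v$ of that cell then belongs to a test set with no other vertex of $Y$. This is because each difference of two vertex names has at most $t$ prime factors. We say that this test set *isolates* $v$.

While $y>K$, choose $i$ with $1/2<yp_i\le1$. Every undiscovered class of size at least $4t^2y/K$ meets $t$ cells of level $i$. For each such class, choose one of its vertices in an unused good cell of that level, together with an isolating test set. This is possible because at most $2D$ vertices are chosen over all rounds. The chosen vertices form a layer. At the end of the round, declare their classes in both graphs discovered.

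Each round reduces $y$ by a factor of at least $K/(4t^2)$. If $K\ge4t^2n^{1/k}$, there are at most $k-1$ rounds. When $y\le K$, let $F$ be the last layer, again with isolating test sets.

*Constructing the equivalence.* We now have vertices $v_i$ and test sets $Z_i$ in distinct cells. Let $B_{ij}$ be the entry of $M$ at the classes of $v_i,v_j$, and define $B'$ from $M'$.

Every vertex of $Z_i\setminus\{v_i\}$ is a twin in $G$ of a vertex chosen in an earlier layer. Counting it in that slot expresses $x(Z_i)$ as column $i$ of a layered matrix $U$. In the same way we obtain $U'$ from $G'$. Both matrices have column sums $|Z_i|$.

By (4) and (5), $U^\top BU$ and $U'^\top B'U'$ agree except possibly on the diagonal of the last layer. Also,
$$(U^\top BU)_{ii}-(\operatorname{diag}(B)^\top U)_i=2e(Z_i),$$
and the same holds with primes. For single $i$, changing $B'_{ii}$ shifts both primed terms equally and changes nothing else. Adjust these entries so that $U^\top BU=U'^\top B'U'$. Then $\operatorname{diag}(B)^\top U=\operatorname{diag}(B')^\top U'$, and $T=UU'^{-1}$ satisfies (1).

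The classes of $G$ at large slots have at least $h$ vertices. So any set of at most $h$ vertices in a blow-up of $B$ induces a graph that also occurs in $G$, and the blow-up is in $P$. Every blow-up of $B'$ contains $G'[F]$. □

**THEOREM 3.1.** *Let $P$ be hereditary of bounded diversity. If its depth is infinite, then $\operatorname{sk}_P(n)\le\operatorname{polylog}n$. If its depth is $k<\infty$, then $\operatorname{sk}_P(n)=\tilde O(n^{1/k})$.*

PROOF. Take $K=8t^2$ or $K=4t^2\lceil n^{1/k}\rceil$, respectively. There are $\tilde O(K)$ test sets. By (4), graphs in $P$ have only $2^{\tilde O(K)}$ possible profiles. With probability $1-o(1)$, the fingerprint separates the input's profile from every different one of these.

An input in $P$ is accepted whenever it is typical. An input of diversity above $D$ is handled by Lemma 3.1. For any other input, fix a minimal forbidden set $F$. With probability $1-o(1)$, the input is typical and $F$ lies in distinct cells. Lemma 3.2 then shows that no typical graph in $P$ has its profile. □

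### 3.3 Examples

*Adjacency rank at most $\rho$ over a fixed field.* If all blow-ups of $B$ have this property, the large slots have zero diagonal. We may take the single diagonal to be zero too. By (1), $B'$ has zero diagonal and the same rank, so the depth is infinite. Rational rank at most two describes a complete bipartite graph plus isolated vertices.

*One clique plus isolated vertices.* Here we may take $B=zz^\top$ with $z$ binary. Then $B'=z'z'^\top$ for $z'=T^\top z$, and the diagonal condition says $z_i'^2=z_i'$. The depth is again infinite.

*At most two cliques plus isolated vertices.* Take $B=\operatorname{diag}(0,1,1,0)$ with only the fourth slot single. Let $T$ fix $e_1,e_2,e_3$ and send $e_4$ to $e_4+e_2+e_3-2e_1$. In $B'$ the single vertex is adjacent to both cliques, so the depth is one.

## 4. LOWER BOUNDS

In each proof we give one distribution on graphs in $P$ and one on graphs outside $P$. We show that for every fixed choice of coefficients, their sketches are at distance less than $1/3$. Averaging over the coefficients then rules out a correct sketch.

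### 4.1 Warm-up: Unbounded Diversity

Fix a finite set $R$ of *states*, each specifying a graph on $[h]$. Suppose that for every $N$ and $X\in R^N$ we have a graph $G(X)\in P$ on $N$ blocks of size $h$, where block $u$ induces the graph of $X_u$. Call a pair $e\subseteq[h]$ *free* if there are two states whose exchange in a block always toggles $e$ in that block and changes nothing else.

**LEMMA 4.1.** *If some $H\notin P$ differs from the graph of a state $a_0$ only in free pairs, then $\operatorname{sk}_P(n)=\Omega(n)$.*

PROOF. Use $N=\lfloor n/h\rfloor$ blocks with independent uniform states. Take any remaining vertices from one further block in a fixed state. For a block $v$, let $Z_a$ be the sketch conditioned on $X_v=a$, and let $\epsilon_v=\max_{a,b}\operatorname{TV}(Z_a,Z_b)$.

For a free pair $e$ in block $v$, two of these laws differ by translation by $c_e$. Hence $\Delta_{Z_{a_0}}(c_e)\le3\epsilon_v$. Changing this block from $a_0$ to $H$ therefore moves the sketch by at most $3h^2\epsilon_v$. For random $v$, Lemma 2.1 bounds this by $O(\sqrt{S/n})$. □

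**THEOREM 4.1.** *If $P$ is hereditary, has unbounded diversity, and is not the class of all graphs, then $\operatorname{sk}_P(n)=\Omega(n)$.*

PROOF. One of the patterns in Theorem 2.1 belongs to $P$ for every $m$, with a fixed type (clique or independent set) for each side. Let $\mathcal Q$ consist of the graphs that split into a left and a right side of these types. In all constructions below, edges between blocks on the same side follow that side's type.

Suppose $H\in\mathcal Q\setminus P$, and fix a split of $H$. In the case $i=j$, take as states the graphs with this split and at most one crossing edge. Put no crossing edges between blocks. In the case $i\ne j$, complement all crossing pairs of this construction.

In the case $i\le j$, use the states of the first case, and join the left side of each block to the right sides of all later blocks. The crossing neighborhoods are then nested. In all three cases $G(X)$ is an induced subgraph of a large pattern, and every crossing pair is free. Lemma 4.1 applies.

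Otherwise $\mathcal Q\subseteq P$. Choose any $H\notin P$. Take as states all graphs of $\mathcal Q$ on its vertex set, each with a specified split, and put no crossing edges between blocks. Now every pair is free, and Lemma 4.1 applies again. □

### 4.2 Smoothing

When vertices choose their slots at random, the sketch is a quadratic function of the choices. We will show that only a low-rank part of this function matters. The next lemma lets us discard the rest.

Characters take values in $\mathbb R/\mathbb Z$. We write $\|\theta\|$ for distance to the nearest integer and $\mathrm e(\theta)=e^{2\pi i\theta}$. For a non-empty set $\mathcal X$ of characters, let $\|\gamma\|_*=\max_{\chi\in\mathcal X}\|\chi(\gamma)\|$.

**LEMMA 4.2.** *Let $|\Gamma|\le2^S$ and $0<\epsilon<1/4$. There is a random $\xi\in\Gamma$ such that:*

1. *$\Delta_\xi(\gamma)\le\epsilon$ whenever $\|\gamma\|_*\le\epsilon^2/(2S)$.*
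2. *$\operatorname{TV}(Z,Z+\xi)=O(\epsilon)$ for every $Z$, independent of $\xi$, that satisfies $|\mathbb E\,\mathrm e(\chi(Z))|\le\epsilon2^{-S}$ for all $\chi\notin\mathcal X$.*

PROOF. Let $L=\lceil S/\epsilon\rceil$ and $\Gamma_j=\{\gamma:\|\gamma\|_*\le j\epsilon/L\}$. Some $j\in\{0,\dots,L-1\}$ has $|\Gamma_{j+1}|\le2^\epsilon|\Gamma_j|$. Let $\xi$ be uniform on $\Gamma_j$. For $\gamma\in\Gamma_1$, both $\Gamma_j$ and $\Gamma_j+\gamma$ lie in $\Gamma_{j+1}$. This proves the first claim.

For the second, it suffices to show $\Delta_Z(\gamma)=O(\epsilon)$ when $\|\gamma\|_*\le\epsilon$. Let $p$ be the part of the mass function of $Z$ with frequencies in $\mathcal X$. The remainder has $\ell_1$ norm at most $\epsilon$.

Fix a Schwartz function $\kappa$ whose Fourier transform is $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $k_j=\epsilon\kappa(\epsilon j)$ for $j\in\mathbb Z$. Poisson summation gives $\sum_jk_j\mathrm e(j\theta)=1$ for $\|\theta\|\le\epsilon$. Thus $p=\sum_jk_j\,p(\cdot+j\gamma)$, and
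$$\|p(\cdot+\gamma)-p\|_1\le\|p\|_1\sum_j|k_j-k_{j-1}|\le(1+\epsilon)\,\epsilon\,\|\kappa'\|_1.\qquad\square$$

### 4.3 Replacing One Vertex

Fix a template $B$ with $d$ slots and a non-empty set $R$ of large slots. Fix $x,\lambda\in\mathbb Z^d$ such that $\lambda$ is supported on $R$ and both $x$ and $x+\lambda$ satisfy (2). For homomorphisms $\ell_u:\mathbb Z^d\to\Gamma$ and symmetric coefficients $c_{uw}\in\Gamma$, let
$$\Phi(X)=\sum_{u=1}^N\ell_u(X_u)+\sum_{u<w}\langle X_u,X_w\rangle c_{uw}. \tag{6}$$
For $v\in[N]$, choose the $X_u$ with $u\ne v$ independently and uniformly from $\{e_a:a\in R\}$. Let $\Phi_v^0$ and $\Phi_v^1$ be the values of (6) when $X_v=x$ and $X_v=x+\lambda$, respectively.

**LEMMA 4.3 (REPLACEMENT).** *There is an absolute constant $C$ such that, if $|\Gamma|\le2^S$ and $N\ge C'S^C$, then $\mathbb E_v\operatorname{TV}(\Phi_v^0,\Phi_v^1)\le\epsilon$. Here $C'$ depends only on $B,R,x,\lambda,\epsilon$.*

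PROOF. It suffices to prove the bound $O(\epsilon)$ for $\epsilon<1/4$. All polynomials denoted $\operatorname{poly}$ below have absolute degree.

*Step 1: Centering.* Fix $o\in R$. Write $X_u=e_o+Y_u$ for $u\ne v$, and $X_v=x+Y_v$. All $Y_u$ are zero-sum vectors supported on $R$.

The numbers $\langle e_a-e_{a'},e_{a''}-e_{a'''}\rangle$ with indices in $R$ lie in $\{0,\pm1,\pm2\}$. Let $g$ be their least nonzero absolute value, or $0$ if all vanish. On zero-sum vectors supported on $R$, write $\langle\cdot,\cdot\rangle=g\,b(\cdot,\cdot)$, where $b$ is an integer form and $b=0$ if $g=0$.

Let $\beta_0$ be the linear form on these vectors with $\beta_0(e_a-e_o)=b(e_a-e_o,e_a-e_o)$. Then $g\beta_0=\beta-2\langle e_o,\cdot\rangle$ on them. Define
$$f=\langle x-e_o,\cdot\rangle,\qquad\eta=\big(\beta_0(\lambda)-b(\lambda,\lambda)\big)/2.$$
Expanding $\lambda$ in the basis $e_a-e_o$ shows that $\eta$ is an integer. By (2), $2\langle x,\lambda\rangle+\langle\lambda,\lambda\rangle=\beta(\lambda)$, which gives
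$$f(\lambda)=g\eta. \tag{7}$$
Put $c'_{uw}=gc_{uw}$ and $c'_{uu}=0$. Absorb $\langle e_o,\cdot\rangle\sum_{w\ne u}c_{uw}$ into $\ell_u$. Up to a constant depending only on $v$,
$$\Phi=\sum_u\ell_u(Y_u)+\sum_{u\ne v}f(Y_u)c_{uv}+\sum_{u<w}b(Y_u,Y_w)c'_{uw}. \tag{8}$$

*Step 2: The relevant characters.* For a character $\chi$ and $y\in\mathbb Z^N$, define the subadditive quantity
$$|y|_\chi=\Big(\sum_w\Big\|\chi\Big(\sum_uy_uc'_{uw}\Big)\Big\|^2\Big)^{1/2}.$$
Let $\rho$ be an integer that is a large constant times $S$. Call $\chi$ *flat* if every set of $\rho$ indices supports a nonzero $\{0,\pm1\}$-vector $y$ with $|y|_\chi^2\le2\rho$. We claim that every other character has Fourier coefficient at most $\epsilon2^{-S}$ in absolute value, for each $\Phi_v^0$ and $\Phi_v^1$.

Let $I_0$ witness that $\chi$ is not flat. Then $g\ne0$. Choose $\delta=e_a-e_{a'}$, with $a,a'\in R$, such that two values of $\langle\delta,e_j\rangle$ with $j\in R$ differ by $g$. Condition on the set $I_1$ of indices $u\in I_0\setminus\{v\}$ with $X_u\in\{e_a,e_{a'}\}$, and on the other variables in $I_0$.

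Cauchy–Schwarz over the variables outside $I_0\cup\{v\}$ bounds the squared modulus of the conditional Fourier coefficient by
$$\mathbb E_y\prod_{w\notin I_0\cup\{v\}}\big|\mathbb E_{X_w}\mathrm e(\langle\delta,X_w\rangle\theta_w)\big|,\qquad\theta_w=\chi\Big(\sum_{u\in I_1}y_uc_{uw}\Big).$$
Here $y$ is the difference of two independent uniform vectors in $\{0,1\}^{I_1}$. Each factor is at most $\exp(-\Omega(\|g\theta_w\|^2))$. If $y\ne0$, these squared norms sum to at least $2\rho-(\rho+1)/4\ge\rho$. Averaged over $I_1$, the probability that $y=0$ is at most $(1-1/|R|)^{\rho-1}$. The coefficient is therefore $e^{-\Omega(\rho)}$, proving the claim.

Apply Lemma 4.2 with $\mathcal X$ the set of flat characters. It remains to compare $\Phi_v^0+\xi$ with $\Phi_v^1+\xi$.

*Step 3: A low-rank approximation.* Let $\mathbf 1_u$ be the $u$th unit vector of $\mathbb Z^N$. For flat $\chi$, take a maximal set $I_\chi$ supporting no nonzero $\{0,\pm1\}$-vector with $|y|_\chi^2\le2\rho$. Then $|I_\chi|<\rho$. By maximality, each $u$ has a vector $t_u^\chi\in\{0,\pm1\}^{I_\chi}$ with $|\mathbf 1_u-t_u^\chi|_\chi\le\sqrt{2\rho}$.

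Choose a maximal dissociated set $\mathcal X_0$ of flat characters. It has at most $S$ members. Concatenate the vectors $t_u^\chi$ for $\chi\in\mathcal X_0$, and let $I$ index a maximal dissociated subfamily of these concatenations. By (3), $|I|\le\operatorname{poly}(S)$. Each $u$ has $t_u\in\{0,\pm1\}^I$ with $t_u^\chi=\sum_it_{ui}t_i^\chi$ for all $\chi\in\mathcal X_0$. Hence $|\mathbf 1_u-t_u|_\chi\le(|I|+1)\sqrt{2\rho}$ for these characters.

Since $\|\gamma\|_*\le\sum_{\chi\in\mathcal X_0}\|\chi(\gamma)\|$, every $u$ satisfies
$$\sum_w\Big\|c'_{uw}-\sum_{i\in I}t_{ui}c'_{iw}\Big\|_*^2\le\operatorname{poly}(S). \tag{9}$$

Choose $v$ by first choosing a uniform $m$-set $W$ and then a uniform element of $W$. We fix $m$ later. Write $\gamma\approx\gamma'$ when $\|\gamma-\gamma'\|_*\le\operatorname{poly}(S,m)/\sqrt N$. Define a symmetric matrix on $W$ by $c^*_{uw}=c'_{uw}$ for $u\ne w$, and $c^*_{uu}=\sum_it_{ui}c'_{iu}$. By (9) and Markov's inequality, with probability at least $1-\epsilon$,
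$$c^*_{uw}\approx\sum_it_{ui}c'_{iw}\quad\text{for all }u,w\in W.$$

Fix such a $W$. Let $J\subseteq W$ index a maximal dissociated subfamily of the $t_u$ with $u\in W$. Then $|J|\le\operatorname{poly}(S)$, independently of $m$. Write $t_u=\sum_{j\in J}\tau_{uj}t_j$ with $\tau_u\in\{0,\pm1\}^J$. We get $c^*_{uw}\approx\sum_j\tau_{uj}c^*_{jw}$. Applying this to both indices gives
$$c^*_{uw}\approx\tau_u^\top\Theta\tau_w,\qquad\Theta=c^*[J,J]. \tag{10}$$

*Step 4: A linear statistic.* Condition on the variables outside $W$. Absorb their contributions to the last sum of (8) into the maps $\ell_u$ with $u\in W$. These maps still do not depend on the choice of $v\in W$. Let $Z=\sum_{u\in W}\psi_u(Y_u)$ be the linear statistic with components
$$Z_\Gamma=\sum_u\ell_u(Y_u),\qquad Z_j=\sum_u\tau_{uj}Y_u,\qquad Z_{jj'}=\sum_u\tau_{uj}\tau_{uj'}\beta_0(Y_u).$$
Put $z=\sum_{u\in W\setminus\{v\}}f(Y_u)c_{uv}$ and
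$$F(Z)=Z_\Gamma+\sum_{j<j'}\big(b(Z_j,Z_{j'})-Z_{jj'}\big)\Theta_{jj'}+\sum_j\frac{b(Z_j,Z_j)-Z_{jj}}2\,\Theta_{jj}.$$
The numerators are even, since $b(Y,Y)\equiv\beta_0(Y)\pmod 2$. Substitute (10) in (8), and use
$$\sum_{u\ne w}\tau_{uj}\tau_{wj'}b(Y_u,Y_w)=b(Z_j,Z_{j'})-\sum_u\tau_{uj}\tau_{uj'}b(Y_u,Y_u).$$
We have $b(Y_u,Y_u)=\beta_0(Y_u)$, except that $b(\lambda,\lambda)=\beta_0(\lambda)-2\eta$ at the replaced vertex. From now on, let $Z$ denote the statistic with $Y_v=0$. Up to a common constant,
$$\Phi_v^0\approx F(Z)+z,\qquad\Phi_v^1\approx F(Z+\psi_v(\lambda))+z+\eta\,\tau_v^\top\Theta\tau_v. \tag{11}$$

*Step 5: Imitating the replaced vertex.* By (3), dissociated subfamilies of the elements $(\tau_u,\psi_u(\lambda))$ have size at most some $L\le\operatorname{poly}(S)$. Choose a uniform set $W_0\subseteq W\setminus\{v\}$ of size $m_0=\lceil L/\epsilon\rceil$.

Given $W_0\cup\{v\}$, the index $v$ is uniform in this set. With probability at least $1-\epsilon$ it lies outside a fixed maximal dissociated subfamily of the set. In that case,
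$$(\tau_v,\psi_v(\lambda))=\sum_{u\in W_0}\zeta_u\,(\tau_u,\psi_u(\lambda)),\qquad\zeta_u\in\{0,\pm1\}.$$
Let $\gamma_u=(\psi_u(\lambda),f(\lambda)c_{uv})$ and $\gamma=\sum_u\zeta_u\gamma_u$. The first component of $\gamma$ is $\psi_v(\lambda)$. By (7) and (10), the second is
$$\eta\sum_u\zeta_uc'_{uv}\approx\eta\,\tau_v^\top\Theta\tau_v.$$
So, up to $\approx$, the two expressions in (11) are the same function evaluated at $(Z,z)$ and at $(Z,z)+\gamma$.

For fixed $v$, the pair $(Z,z)$ is a sum of $m-1$ independent terms and has $2^{\operatorname{poly}(S)\log m}$ possible values. Each $\gamma_u$ is a bounded integer combination of differences between values of the $u$th term. Lemma 2.1 gives
$$\mathbb E_{W_0}\sum_{u\in W_0}\Delta_{(Z,z)}(\gamma_u)\le m_0\sqrt{\operatorname{poly}(S)\log m/m}.$$
The sum on the left bounds $\Delta_{(Z,z)}(\gamma)$.

Choose $m=\operatorname{poly}(S)$ so that the right side is at most $\epsilon$. For $N\ge\operatorname{poly}(S)$, all errors hidden by $\approx$ have norm at most $\epsilon^2/(2S)$. After adding $\xi$, Lemma 4.2(1) lets us remove them pointwise at cost $O(\epsilon)$. Averaging over the conditioning completes the proof. □

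### 4.4 From Obstructions to Lower Bounds

Call an obstruction *elementary* if each $Te_i-e_i$ is either zero or a vector $e_a-e_b$ orthogonal under $B$ to $e_a$, $e_b$, and $e_i$.

**THEOREM 4.2.** *If a hereditary property $P$ has an obstruction of depth $k$, then $\operatorname{sk}_P(n)=\Omega(n^{1/(Ck)})$. If it has an elementary one of depth $k$, then $\operatorname{sk}_P(n)=\Omega(n^{1/k})$.*

PROOF. Let the obstruction have $d$ slots, and put $\epsilon=1/(20d)$. Take $N=O(S^C)$ large enough for Lemma 4.3 at every slot, and large enough that blow-ups of $B'$ with at least $N$ vertices per large slot are outside $P$. Let $M_l=(2dN/\epsilon)^{k+1-l}$. We show that no sketch of size $S$ works when $n\ge4dM_1$.

For each slot $a\ne1$, in layer $l$, choose $n_a$ independently and uniformly from the integers in $[M_l,2M_l)$. Give the remaining vertices to slot $1$. Partition $[n]$ uniformly with these sizes. Single slots receive one vertex.

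In hybrid $i$, a vertex in slot $a$ carries the vector $e_a$ if $a\le i$, and $Te_a$ otherwise. The weight of a pair is the product of its vectors under $B$. The sketch is defined on these weighted graphs by linearity. Hybrid $d$ is a simple graph in $P$, and hybrid $0$ is a simple graph outside $P$.

Compare hybrids $i$ and $i-1$, where slot $i$ is in layer $l$. They coincide if $l=1$. Otherwise let $R$ consist of the slots in earlier layers. Modify the random partition by taking $N-1$ additional parts of size $n_i$ from slot $1$ and assigning each to an independent uniform slot of $R$. This increases each $n_a$ with $a\in R\setminus\{1\}$ by at most $2NM_l=\epsilon M_{l-1}/d$, independently of $n_a$. The law of the partition therefore changes by at most $\epsilon$.

The additional parts and the part of slot $i$ are $N$ exchangeable sets. Condition on these sets in a random order, and on the slots of all other vertices. The part of slot $i$ has a uniform index $v$, and the other parts have independent uniform slots in $R$.

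Pairs inside a part carrying $X$ have weight $\langle X,X\rangle=\beta(X)$, which is linear in $X$. Up to a constant, the sketch thus has the form (6). Lemma 4.3 applies with $x=e_i$ and $\lambda=Te_i-e_i$. Consecutive hybrids are at distance at most $3\epsilon$, and the endpoints are at distance at most $3d\epsilon<1/3$.

For an elementary obstruction with $\lambda=e_a-e_b$, use $R=\{a,b\}$ instead. By orthogonality, (6) becomes a constant depending on $v$ plus $\sum_u\omega_u\ell_u(\lambda)$. The bits $\omega_u$ are uniform for $u\ne v$, and $\omega_v$ selects the hybrid. Lemma 2.1 now allows $N=O(S)$. □

Theorems 3.1, 4.1, and 4.2 give the classification.

**THEOREM 4.3 (DICHOTOMY).** *Let $P$ be a hereditary property other than the class of all graphs. If $P$ has bounded diversity and no obstruction, then $\operatorname{sk}_P(n)\le\operatorname{polylog}n$. Otherwise $\operatorname{sk}_P(n)=\Omega(n^\alpha)$ for some $\alpha>0$ depending on $P$.*

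## 5. A HIERARCHY

Fix $k\ge1$. We build graphs with a chain of $k+1$ groups of vertices. Every group after the first records the same bit, and the preceding group masks that record. Hiding the bit from an $S$-bit sketch requires each group to be about $S$ times larger than the next. This is possible when $S^k$ is small compared with $n$.

### 5.1 The Construction

**Groups.** Take *chain groups* $1,\dots,k+1$, where $j\ge2$ has parent $p(j)=j-1$. Add $2k$ *auxiliary groups*, each with a new parent group of its own. A group without a parent is a *root*. Arrange the $3k$ non-root groups on a directed cycle, with two auxiliary groups after each chain group.

Let $r=3(5k+1)$, and give $\mathbb Z^r$ the basis $\Sigma_0$ consisting of $e_g^0,e_g^1,e_g^2$ for each group $g$. For roots put $\bar e_g^i=e_g^i$. For a group with parent $p$, put
$$\bar e_g^0=e_g^0+e_p^1-e_p^0,\qquad\bar e_g^1=e_g^1+e_p^1-e_p^0,\qquad\bar e_g^2=e_g^2+e_p^2-e_p^0.$$
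These vectors form a second basis $\Sigma_1$. Let $\Sigma=\Sigma_0\cup\Sigma_1$. Both $e_g^i$ and $\bar e_g^i$ *belong* to $g$. Let $\operatorname{bit}(y)$ be $0$ on $\Sigma_0$ and $1$ on the rest of $\Sigma$.

**The form.** Write $t_g(y)=y_g^0+y_g^1+y_g^2$ and $s(y)=\sum_gt_g(y)$. Define a symmetric matrix $Q$ by $y^\top Qz=Q_0(y,z)+Q_0(z,y)$, where
$$Q_0(y,z)=\sum_{g\to h}\Big[(y_{p(g)}^1+y_{p(g)}^2)\,t_h(z)+t_g(y)\,z_{p(h)}^0\Big].$$
On $\Sigma$, the term for $g\to h$ can be nonzero only on the pairs of groups $(g,h)$, $(p(g),h)$, and $(g,p(h))$. On the first pair it equals $\operatorname{bit}(y)-\operatorname{bit}(z)$. On the other two it is $0$ or $1$.

The spacing of the chain groups makes all these unordered pairs distinct. None joins a group to itself or to its parent. In particular, the form is binary on $\Sigma_0$ and on $\Sigma_1$. Also, $\kappa_g=e_g^2-e_g^1$ lies in $\ker Q$.

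**Tags.** Let $\mathcal F$ be the finite set of linear forms that are binary on $\Sigma$. It contains all $t_g,y_g^1,y_g^2$, which form an integer basis of the dual lattice. For each $f\in\mathcal F$, create $m$ vertices called *tags of kind $f$*. Let $q=m|\mathcal F|$. Fix a graph on the tags with these properties:

- (a) It has no non-trivial automorphism.
- (b) Each tag has at least $m/4$ neighbors and $m/4$ non-neighbors of every kind.
- (c) Any two sets of at least $m/(20\cdot9^r)$ tags, possibly overlapping, have both an edge and a non-edge between them.

For large $m$ a uniformly random graph has all three, by [10], the Chernoff bound, and a union bound, respectively. We also take $m>10r$.

A *standard graph* is a simple graph consisting of the tags and any number of *ordinary* vertices labeled by vectors in $\Sigma$. The adjacency between labels $y,z$ is $y^\top Qz$. The adjacency between $y$ and a tag of kind $f$ is $f(y)$. The tag adjacencies determine a label. By (a) and (b), no tag has a twin.

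**The property.** Let $\mathcal L(a,\rho)$ consist of the graphs for which, for some rational diagonal matrix $\Delta$, deleting at most $a$ rows of $A+\Delta$ leaves rank at most $\rho$. Define
$$P_k=\mathcal L(q-1,r)\ \cup\ \mathcal L(q,r-1)\ \cup\ \{\text{standard graphs with all labels in }\Sigma_0\}.$$
The row of an ordinary vertex is linear in its label. Deleting a tag from a standard graph therefore gives a graph in $\mathcal L(q-1,r)$, so $P_k$ is hereditary. Similarly, a standard graph whose labels do not span $\mathbb Q^r$ is in $\mathcal L(q,r-1)$.

### 5.2 Rigidity

**LEMMA 5.1.** *$\mathcal L(a,\rho)$ has bounded diversity and no obstruction.*

PROOF. Choose at most $\rho$ columns spanning the column space of the remaining rows. Apart from the vertices indexing these columns, the remaining vertices have at most $2^\rho$ distinct rows. Equal rows give twins, so the diversity is bounded.

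Suppose all blow-ups of $B$ are in the class. Take one with $a+\rho+2$ vertices per large slot. Each large slot $i$ has an undeleted vertex $v$ with $\Delta_{vv}=B_{ii}$. Otherwise its undeleted principal submatrix would be a nonsingular diagonal matrix plus a matrix of rank at most one, and would have rank above $\rho$.

Keep one such vertex per large slot. We obtain a diagonal $\Delta'$ supported on single slots such that $B+\Delta'$ has rank at most $\rho$ after deleting at most $a$ single rows. Congruence by a layered $T$ fixes $\Delta'$, performs column operations, and adds multiples of large rows to other rows. So $B'+\Delta'$ has the same property, and all blow-ups of $B'$ are in the class. □

**LEMMA 5.2.** *If $y\in\mathbb Z^r$, $s(y)=1$, and $f(y)\in\{0,1\}$ for all $f\in\mathcal F$, then $y\in\Sigma$.*

PROOF. Each group $g$ has at most one child $g^+$; put $t_{g^+}=0$ if it has none. The components of
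$$w_g=(y_g^0+t_{g^+},\,y_g^1,\,y_g^2)$$
belong to $\mathcal F$ and sum to $t_g+t_{g^+}$. Exactly one $t_g(y)$ equals $1$. Thus $w_g(y)$ is a unit vector, as is $w_{p(g)}(y)$ if $g$ has a parent, and all other $w_h(y)$ vanish.

For a root this gives $y=e_g^i$. Otherwise $y=e_g^i+e_p^j-e_p^0$ with $p=p(g)$. This is outside $\Sigma$ only for $(i,j)\in\{(2,1),(0,2),(1,2)\}$. In those cases $w_g^i+w_p^j$ belongs to $\mathcal F$ and takes the value $2$ on $y$. □

**LEMMA 5.3.** *Assign to each tag $\tau$, of kind $f_\tau$, a vector $\lambda_\tau\in\mathbb Z^r$ with $s(\lambda_\tau)=0$. Suppose that adding*
$$E_{\tau\tau'}=f_\tau(\lambda_{\tau'})+f_{\tau'}(\lambda_\tau)+\lambda_\tau^\top Q\lambda_{\tau'}$$
*leaves every off-diagonal tag adjacency binary. Then $E=0$. Moreover, some $\sigma\in\mathrm{GL}_r(\mathbb Z)$ preserves $Q$ and $s$, fixes $\ker Q$ pointwise, and satisfies*
$$f_\tau(y)+\lambda_\tau^\top Qy=f_\tau(\sigma^{-1}y)\quad\text{for all }\tau,y.$$

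PROOF. The matrix $E$ is the Gram matrix of the pairs $\omega_\tau=(f_\tau,\lambda_\tau)$ under a nondegenerate form on $\mathbb Q^{2r}$. Its off-diagonal entries are in $\{0,\pm1\}$. Choosing a column basis shows that, apart from at most $2r$ tags, there are at most $9^r$ distinct rows.

Call a tag *common* if at least $m/(20\cdot9^r)$ tags share its row. Fewer than $m/4$ tags are not common. By symmetry, $E$ is constant on the product of any two classes of equal rows. For common classes, (c) forces this constant to be zero.

The common pairs $\omega_\tau$ therefore span a subspace $V$ with $V\subseteq V^\perp$. Every kind occurs among them, so $V$ projects onto the first component. It follows that $\dim V=r$, that $V=V^\perp$, and that $V=\{(f,\Lambda f)\}$ for some matrix $\Lambda$.

In particular, common tags of one kind have equal pairs. For any tag $\tau$, property (b) now forces $E_{\tau\tau'}=0$ for all common $\tau'$. Hence $\omega_\tau\in V^\perp=V$, and $E=0$.

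Since $\mathcal F$ contains an integer basis, $\Lambda$ is integral and $\mathbf 1^\top\Lambda=0$. The identity $E=0$ says
$$\Lambda+\Lambda^\top+\Lambda^\top Q\Lambda=0.$$
Take $\sigma=I+\Lambda Q$. Multiplying out gives $\sigma^{-1}=I+\Lambda^\top Q$ and $\sigma^\top Q\sigma=Q$. The other claims follow from these formulas. □

### 5.3 Computing the Depth

**LEMMA 5.4.** *Every obstruction for $P_k$ has depth at least $k$.*

PROOF. Let $B,B',T$ be an obstruction. By Lemma 5.1, some blow-up of $B$ with at least two vertices per large slot avoids both classes $\mathcal L$. It is therefore standard, and every vector of $\Sigma_0$ occurs as a label. Its tags have no twins, so they occupy single slots. Every other slot $i$ has a label $y_i\in\Sigma_0$.

For each slot, including the tags, put $\lambda_i=\sum_{j\ne i}T_{ji}y_j$. Only large slots contribute, and $s(\lambda_i)=0$. The tag entries of $B'=T^\top BT$ satisfy the hypothesis of Lemma 5.3. For ordinary slots define
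$$y_i'=\sigma^{-1}(y_i+\lambda_i).$$
Then $f_\tau(y_i')=B'_{\tau i}$ is binary, so $y_i'\in\Sigma$ by Lemma 5.2. Since $E=0$ and $\sigma$ preserves $Q$, the blow-ups of $B'$ are standard with these labels.

Let $V_l$ be the span of the $y_i$ in the first $l$ layers, with $V_0=0$. Since $T$ is layered, the corresponding vectors $\sigma y_i'$ also span $V_l$. In particular, the $y_i'$ span $\mathbb Q^r$, so every group occurs among them.

For each arc $g\to h$, and all new labels $y$ in $g$ and $z$ in $h$, the adjacency $\operatorname{bit}(y)-\operatorname{bit}(z)$ is non-negative. Going around the cycle shows that all non-root bits are equal. They cannot be zero, since we have an obstruction. Thus the new labels are exactly the vectors of $\Sigma_1$.

Define the *height* of a vector of $\Sigma_0$ to be the first layer in which it occurs as a label $y_i$. For any nonzero vector, its height is the largest height in its support. Its *head* is the set of basis vectors in its support attaining that height.

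For $z\in\Sigma_1$, choose a slot $i$ with $y_i'=z$ in the earliest possible layer $l$, and put $\pi(z)=y_i$. Then $\sigma z\equiv\pi(z)\pmod{V_{l-1}}$. The vectors $\sigma z$ first appearing in layer $l$ are independent modulo $V_{l-1}$. Hence $\pi(z)$ has height $l$ and $\pi$ is injective. For distinct $z,z'\in\Sigma_1$, it follows that
$$\operatorname{head}(\sigma(z-z'))\subseteq\{\pi(z),\pi(z')\}.$$

Apply this to $\bar e_j^2-\bar e_j^1=\kappa_j+\kappa_{j-1}$ for the chain groups, where $\kappa_0=0$. These vectors are fixed by $\sigma$, so their heads are pairwise disjoint.

We show by induction that the $j$th head is $\operatorname{head}(\kappa_j)$. This is clear for $j=1$. If $\kappa_j$ were no higher than $\kappa_{j-1}$, the $j$th head would contain $\operatorname{head}(\kappa_{j-1})$, contradicting disjointness. So $\kappa_j$ is strictly higher, and the induction continues. The vectors $\kappa_1,\dots,\kappa_{k+1}$ therefore have distinct heights, and there are at least $k+1$ layers. □

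**LEMMA 5.5.** *$P_k$ has an elementary obstruction of depth $k$.*

PROOF. Put one slot for each basis vector of a root group in layer $1$. For $2\le j\le k$, put one slot for each basis vector of chain group $j$ in layer $j$. The last layer contains the tags and $q+1$ slots for each remaining vector of $\Sigma_0$. Let $B$ have the standard adjacencies and zero diagonal.

Let $T$ fix the tags and implement $e_g^i\mapsto\bar e_g^i$ using the parent's slots. Its columns sum to one. The matrix $B'=T^\top BT$ is binary with zero diagonal, so (1) holds. The form vanishes within a group and between a group and its parent, so $T$ meets the condition for being elementary. All blow-ups of $B$ are in $P_k$.

Take a blow-up of $B'$ with at least $q+1$ vertices of every label. After any $q$ rows are deleted, the ordinary rows still have rank $r$ on the tag columns. So it is not in $\mathcal L(q,r-1)$.

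After any $q-1$ rows are deleted, the row of some tag $\tau$ also remains. On the other tag columns, the ordinary rows have rank $r$ and are constant on each kind. By (b), the row of $\tau$ is not constant on kinds. So the graph is not in $\mathcal L(q-1,r)$.

Finally, its tags are exactly its vertices without twins. By (a), every representation of it as a standard graph identifies the tags in the same way, and hence has the same labels. These are not all in $\Sigma_0$. The graph is therefore outside $P_k$. □

**THEOREM 5.1 (HIERARCHY).** *For every $k\ge1$, the property $P_k$ is defined by finitely many forbidden induced subgraphs and satisfies*
$$\Omega(n^{1/k})\le\operatorname{sk}_{P_k}(n)\le\tilde O(n^{1/k}).$$

PROOF. Standard graphs have bounded diversity, so $P_k$ does too by Lemma 5.1. It therefore has finitely many minimal forbidden graphs. Its depth is $k$ by Lemmas 5.4 and 5.5. Apply Theorem 3.1 and the elementary case of Theorem 4.2. □

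## 6. REFERENCES

[1] K. J. Ahn, S. Guha, and A. McGregor. Graph sketches: sparsification, spanners, and subgraphs. In *PODS*, 2012.

[2] V. Ashvinkumar, S. Assadi, C. Deng, J. Gao, and C. Wang. Evaluating stability in massive social networks: efficient streaming algorithms for structural balance. In *APPROX/RANDOM*, 2023.

[3] A. Bandekar, A. Sharma, and S. Velusamy. A new characterization of streaming decidability of Boolean CSPs under deletions. arXiv:2611.07309, 2026.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

[5] J. Bourgain. On triples in arithmetic progression. *Geom. Funct. Anal.*, 1999.

[6] R. Chitnis, G. Cormode, H. Esfandiari, M. Hajiaghayi, A. McGregor, M. Monemizadeh, and S. Vorotnikova. Kernelization via sampling with applications to dynamic graph streams. arXiv:1505.01731, 2015.

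[7] C.-N. Chou, A. Golovnev, M. Sudan, and S. Velusamy. Sketching approximability of all finite CSPs. arXiv:2105.01161.

[8] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

[9] K. P. Costello, T. Tao, and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.*, 2006.

[10] P. Erdős and A. Rényi. Asymmetric graphs. *Acta Math. Acad. Sci. Hungar.*, 1963.

[11] J. Feigenbaum, S. Kannan, A. McGregor, S. Suri, and J. Zhang. Graph distances in the data-stream model. *SIAM J. Comput.*, 2008.

[12] J. Kallaugher, M. Kapralov, and E. Price. The sketching complexity of graph and hypergraph counting. In *FOCS*, 2018.

[13] J. Kari, M. Matamala, I. Rapaport, and V. Salo. Solving the induced subgraph problem in the randomized multiparty simultaneous messages model. In *SIROCCO*, 2015.

[14] M. Lampis. Algorithmic meta-theorems for restrictions of treewidth. *Algorithmica*, 2012.

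[15] V. Lozin. Graph parameters, Ramsey theory and the speed of hereditary properties. arXiv:1608.07727.

[16] H. H. Nguyen. Inverse Littlewood–Offord problems and the singularity of random symmetric matrices. *Duke Math. J.*, 2012.

[17] Y.-S. Shih, M.-T. Tsai, Y.-C. Tsai, and Y.-S. Wu. Space complexity dichotomies for subgraph finding problems in the streaming model. arXiv:2602.08002, 2026.

[18] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
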